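# How Fast Can the Error Bound Shrink? Sharp Limits for Desired Model Compensation based Position Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive robot controller of Gul, Zergeroglu, Tatlicioglu and Kilinc keeps the joint errors within constant bounds by means of an error dependent position gain. We ask how far these bounds can shrink, with all signals bounded, if that gain is replaced by an arbitrary time varying, locally Lipschitz position feedback while the velocity gain and update law are kept. When the desired acceleration is only known to be bounded and the link inertias are among the adapted parameters, no such feedback guarantees any bound that tends to zero. Integrable bounds remain impossible under every modulus of continuity of the acceleration that is weaker than Lipschitz. With bounded jerk, exponentially shrinking bounds can be enforced globally. For periodic or convergent trajectories, the supremum of their rates is exactly two thirds of the time average of $\frac1n\operatorname{tr}(M^{-1}D)$, where $n$ is the number of joints, $M$ the inertia and $D$ the total damping. The design approaching this rate uses $M$ and $D$. A model free version has a smaller guaranteed rate in general.

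## I. Introduction

A barrier Lyapunov function [3] bounds the tracking error in advance, but a constant barrier does not say when the error will become small. Gul, Zergeroglu, Tatlicioglu and Kilinc [1] combined such a barrier with the desired compensation adaptation law of [2]. For desired trajectories that are bounded together with two derivatives, they proved that $|e_i(t)|<\Delta_i$ and $e(t)\to0$. Their barrier acts only through the position gain, so the velocity gain stays bounded. It is natural to ask whether a better position gain could turn their two conclusions into one bound that shrinks to zero.

An output feedback version with constant bounds was given in [4]. Time varying barriers were studied in [5], and prescribed performance for robots in [6], with bounds that stay away from zero. Funnel controllers can let the bound vanish with bounded input [7], [8]. For second order plants, however, the law in [8] divides the velocity error by the funnel width, so its velocity gain is unbounded. The recent designs [9], [10] reconstruct velocity through a delay or a differentiator. To our knowledge, the limits of a position gain acting with a fixed velocity gain have not been determined.

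Another line of research concerns linear systems, for which Liouville's formula bounds the decay rate of the state by a trace. Fast rotation can distribute this trace evenly [11], and periodic stiffness can transfer damping between modes [12]. We borrow the rotation idea. Volume arguments are also familiar from invariance entropy [13], and our Lemma 3 adapts the idea of growing reachable sets in incompressible flows from [14].

In this work, the position term of [1] may be any function $\phi(t,e)$ with the regularity stated in Section III. Three results are obtained.

1. **No rate is possible in the trajectory class of [1].** Suppose the link inertias are adapted. For every arm, every $\phi$ and every $\Delta(t)\downarrow0$, some desired trajectory and initial state violate either $e=O(\Delta)$ or boundedness of the signals. For integrable $\Delta$, this persists for Hölder continuous accelerations of any exponent below one (Theorem 3).
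2. **Bounded jerk permits exponential bounds.** A rescaling of either gain of [1] enforces $|e_i|<\Delta_i\exp(-\lambda t)$ with bounded torque, under an explicit damping condition (Theorem 1).
3. **The limiting rate is exact.** For a periodic or convergent trajectory with bounded jerk, let $\bar c$ be the mean of $\frac1n\operatorname{tr}(M^{-1}D)$. Every rate below $2\bar c/3$ is attainable when $M$ and $D$ are known. At a rate $\lambda>2\bar c/3$, the infimum of the possible torque growth exponents is $3\lambda-2\bar c$ (Corollary 1).

The rate $2\bar c/3$ exceeds the classical limit $\bar c/2$ for the full state of a linear system. This is possible because bounded torque lets the velocity error decay at half the rate of the position error.

## II. Robot Model and Properties

This section collects the facts about the plant that the proofs use. An arm with $n$ revolute joints obeys
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau. \tag{1}$$
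Here $M$ and $G$ are smooth, $C$ is formed from the Christoffel symbols of $M$, and $F_d$ is constant, symmetric and positive semidefinite.

**Property 1.** $M$ is symmetric, and $m_1I\le M(q)\le m_2I$ with $m_1>0$.

**Property 2.** $C(q,x)y=C(q,y)x$ and $\dot M=C+C^T$.

**Property 3.** The left side of (1) equals $Y(q,\dot q,\ddot q)\theta$, where $Y$ is smooth and $\theta\in\mathbb R^p$ is constant. For every $\vartheta\in\mathbb R^p$,
$$Y(q,\dot q,\ddot q)\vartheta=M_\vartheta(q)\ddot q+Y(q,\dot q,0)\vartheta,$$
with $M_\vartheta$ linear in $\vartheta$.

**Property 4.** There is $\xi\in\mathbb R^p$ such that $Y(q,0,0)\xi=0$ and $M_\xi(q)$ is invertible for all $q$.

Property 4 is used only in Theorem 3, and it is what we mean by adapting the link inertias. It holds for the usual link parameters and base parameters. Indeed, let $\xi$ add a unit spherical rotational inertia, and no mass, to every link. Gravity is unchanged, and $\dot q^TM_\xi\dot q$ is the sum of the squared angular speeds of the links, which is positive for $\dot q\ne0$.

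## III. Control Problem and Error System Development

This section defines the controllers under study and derives three tools.

Desired trajectories are $C^2$, with $q_d,\dot q_d,\ddot q_d$ bounded on $[0,\infty)$. A trajectory has *bounded jerk* if $\ddot q_d$ is also Lipschitz. Put
$$e=q_d-q,\qquad v=\dot e,\qquad r=v+\alpha e,\qquad Y_d=Y(q_d,\dot q_d,\ddot q_d).$$
We consider all controllers
$$\tau=Y_d\hat\theta+K(e)r+\phi(t,e),\qquad \dot{\hat\theta}=\Gamma Y_d^Tr. \tag{2}$$
The matrices $\alpha,\Gamma$ are constant, and $K$ is symmetric and locally Lipschitz on $\mathbb R^n$. The function $\phi$ is continuous, and locally Lipschitz in $e$, on a relatively open subset of $[0,\infty)\times\mathbb R^n$. If this domain has a relative boundary, $\|\phi\|\to\infty$ there. No bound on the gain $\partial\phi/\partial e$ is imposed.

The controller of [1], with locally Lipschitz bounding functions $\rho_1,\rho_2$, is the case
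$$K=K_r+(k_n\rho_1^2+\rho_2)I,\qquad \phi=K_e(e)e.$$

Let $\Delta(t)>0$ be continuous and nonincreasing, with limit zero. A solution *tracks at rate* $\Delta$ if it exists for all $t\ge0$, the signals $v,\hat\theta,\tau$ are bounded, and $e(t)=O(\Delta(t))$. The constants may depend on the solution.

Define
$$M_d=M(q_d),\qquad D=K(0)+F_d,\qquad c(t)=\tfrac1n\operatorname{tr}(M_d^{-1}D).$$
The trajectory has *mean damping* $\bar c$ if $T^{-1}\int_t^{t+T}c\to\bar c$ as $T\to\infty$, uniformly in $t$. Periodic and convergent trajectories have a mean damping. Below, $\zeta$ denotes a positive constant that may change from line to line.

Substituting (2) into (1) and using Property 2 gives
$$M(q)\dot v=-[C(q,\dot q)+C(q,\dot q_d)+K(e)+F_d]v-\phi+\psi, \tag{3}$$
where $\psi=Y(q,\dot q_d,\ddot q_d)\theta-Y_d\hat\theta-K(e)\alpha e$. With $x=(e,v)$ and $y=(q_d,\dot q_d,\hat\theta)$, the same equation reads
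$$\dot v=\mathcal F(t,x,y)+B(e,y)\ddot q_d,\qquad B=I-M^{-1}(q)M_{\hat\theta}(q_d), \tag{4}$$
where
$$\mathcal F=M^{-1}(q)\big[C(q,\dot q)\dot q+G(q)+F_d\dot q-Y(q_d,\dot q_d,0)\hat\theta-K(e)r-\phi\big].$$

The first tool is integration by parts in the update law. For Lipschitz $\ddot q_d$,
$$\hat\theta(t)-\hat\theta(s)=\Gamma\big[Y_d^Te\big]_s^t+\Gamma\int_s^t(Y_d^T\alpha-\dot Y_d^T)e. \tag{5}$$
The second is Landau's inequality, which follows from Taylor's formula. For every $h>0$,
$$|v_i(t)|\le\frac2h\sup_{[t,t+h]}|e_i|+\frac h2\sup_{[t,t+h]}|\dot v_i|. \tag{6}$$
The third says that neither $\phi$ nor the adaptation contracts volume.

**Lemma 1.** The Jacobian determinant $J(t)$ of the closed loop flow in $(e,v,\hat\theta)$ satisfies, for almost every initial state,
$$\frac d{dt}\ln\big(J\det M(q)\big)=-\operatorname{tr}\big(M^{-1}(q)(K(e)+F_d)\big). \tag{7}$$

*Proof.* By Liouville's formula for locally Lipschitz vector fields, $\frac d{dt}\ln J$ is the divergence. Now $\dot e$ does not depend on $e$, and $\dot{\hat\theta}$ does not depend on $\hat\theta$. The divergence is therefore
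$$\operatorname{tr}(\partial\mathcal F/\partial v)=-\operatorname{tr}\big(M^{-1}(2C(q,\dot q)+K+F_d)\big).$$
Property 2 gives $2\operatorname{tr}(M^{-1}C)=\frac d{dt}\ln\det M$. ∎

## IV. Control Design

This section constructs the position feedback that will match the lower bounds.

Let $\Pi=\{s:|s_i|<\Delta_i,\ i=1,\dots,n\}$. Let $W$ be either barrier of [1], with $k_i>0$:
$$W(s)=\sum_i\frac{k_i}2\ln\frac{\Delta_i^2}{\Delta_i^2-s_i^2}\qquad\text{or}\qquad W(s)=\sum_i\frac{\Delta_i^2}{\pi}\tan\frac{\pi s_i^2}{2\Delta_i^2}.$$
Then $\nabla W(s)=K_e(s)s$, where $K_e$ is the corresponding gain of [1]. Both barriers are convex and vanish at zero, so $s^T\nabla W\ge W\ge0$.

A *frame* is a $C^2$ invertible matrix function $P(t)$ such that $P,P^{-1},\dot P,\ddot P$ are bounded, $P(0)=I$, and $P^{-1}(t)\Pi\subset\Pi$. For a decay rate $\lambda>0$ and a permitted torque growth exponent $\mu\ge0$, set
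$$\phi(t,e)=\exp(\mu t)\,P^T(t)\nabla W(s),\qquad s=\exp(\lambda t)P(t)e. \tag{8}$$
Write $S=P^{-1}\dot P$. The frame has *margin* $d$ if, for all sufficiently large $t$ and all $v\in\mathbb R^n$,
$$v^T\big(D+\tfrac12\dot M_d-M_dS\big)v\ge d\,v^TM_dv. \tag{9}$$

The choice $P=I$ needs no model. A rotating frame can share the damping equally among all directions.

**Lemma 2.** If $q_d$ has mean damping $\bar c$, then for every $d<\bar c$ there is a frame with margin $d$.

*Proof.* Let $\epsilon=(\bar c-d)/3$ and $\mathcal D(t)=M_d^{-1/2}DM_d^{-1/2}$.

For symmetric $X$, the Haar average of $R^TXR$ over $SO(n)$ is $(\operatorname{tr}X/n)I$. Approximate this average by a finite weighted sum. Since $SO(n)$ is connected, a smooth closed curve can stay at each point of the sum for nearly the corresponding fraction of its period. As $\mathcal D$ is bounded, we obtain a smooth 1-periodic curve $R$ in $SO(n)$ with
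$$\mathcal A(t):=\int_0^1R^T(\sigma)\mathcal D(t)R(\sigma)\,d\sigma\ge(c(t)-\epsilon)I\qquad\text{for all }t.$$
Define
$$\Xi(\sigma,t)=\int_0^\sigma\big[R^T(u)\mathcal D(t)R(u)-\mathcal A(t)\big]du,\qquad g(t)=\frac1T\int_0^T(T-u)c(t+u)\,du.$$
The function $\Xi$ is periodic in $\sigma$. Both functions are bounded together with two derivatives. Fix $T$ so large that
$$\dot g+c=\frac1T\int_t^{t+T}c\ge\bar c-\epsilon.$$

For a large constant $\Omega$, put
$$Z=\exp(g(t))\big(I-\Omega^{-1}\Xi(\Omega t,t)\big),\qquad P^{-1}=Q=M_d^{-1/2}R(\Omega t)Z.$$
Then $S=-\dot QQ^{-1}$ and $Q^TM_dQ=Z^TZ$. The substitution $v=QZ^{-1}u$ turns (9) into
$$u^T\big(R^T\mathcal DR+\dot ZZ^{-1}\big)u\ge d\|u\|^2.$$
Differentiating $Z$ shows that the matrix on the left is $\mathcal A+\dot gI+O(1/\Omega)$, uniformly in $t$. Hence (9) holds for large $\Omega$.

Finally, $\det Q>0$, so $Q$ can be modified on $[0,2]$ to a $C^2$ invertible path that equals $I$ on $[0,1]$. Multiply it by a smooth scalar in $(0,1]$ that equals one at $t=0$ and a sufficiently small constant for $t\ge1$. This gives $Q(0)=I$ and $Q\Pi\subset\Pi$, and leaves (9) unchanged for $t\ge2$. ∎

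## V. Stability Analysis

This section proves that (8) enforces an exponential bound, whatever the initial velocity and parameter error.

**Theorem 1.** Let $q_d$ have bounded jerk, let $P$ be a frame with margin $d$, and suppose that $3\lambda<2d+\mu$. Under (2) and (8), every solution with $e(0)\in\Pi$ exists for all $t\ge0$, has bounded $\hat\theta$, and satisfies
$$|e_i(t)|<\Delta_i\exp(-\lambda t),\qquad v=O\big(\exp((\mu-\lambda)t/2)\big),\qquad \tau=O(\exp(\mu t)).$$
In particular, $\mu=0$ gives bounded torque whenever $\lambda<2d/3$.

*Proof.* Put $\delta=\exp(-\lambda t)$. On the maximal interval of existence $s\in\Pi$, so $e\in\delta\Pi$. By (5), $\hat\theta$ is bounded. Consequently $\psi$ is bounded, and $\|\dot\psi\|\le\zeta(1+\|v\|)$ almost everywhere. These constants, and those below, do not depend on the length of the interval.

Let $3\epsilon=2d+\mu-3\lambda$ and $\beta=\lambda+\epsilon$. Define
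$$E=\tfrac12v^TM(q)v,\qquad U=\exp((\mu-\lambda)t)W(s),$$
$$V=E+U+\big((\beta I+S)e\big)^TM(q)v-e^T\psi. \tag{10}$$
Write $\simeq$ for equality up to terms bounded by $\zeta\delta(1+E)$. From (3), Property 2 and (8),
$$\begin{aligned}
\dot E&\simeq-v^T(D+\tfrac12\dot M_d)v-v^T\phi+v^T\psi,\\
\dot U&=v^T\phi+(\mu-\lambda)U+\phi^T(\lambda I+S)e,\\
\tfrac d{dt}\big[((\beta I+S)e)^TMv\big]&\simeq2\beta E+v^TM_dSv-\phi^T(\beta I+S)e,\\
\tfrac d{dt}(e^T\psi)&\simeq v^T\psi.
\end{aligned}$$
The third line uses $\frac d{dt}(Mv)=-\phi+O(1+\|v\|^2)$. No term containing $\phi$ has been discarded.

Combine these lines, and apply (9) and $e^T\phi\ge U$. On the bounded initial interval where (9) may fail, its defect is absorbed in $\zeta\delta E$. Since $2d-2\beta=\lambda-\mu+\epsilon$, we obtain
$$\dot V\le-(\lambda-\mu+\epsilon)(E+U)+\zeta\delta(1+E). \tag{11}$$

By (10), $|V-E-U|\le\zeta\delta(1+\|v\|)\le\frac12E+\zeta_0\delta$ for some constant $\zeta_0$. Thus
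$$\bar V:=\exp((\lambda-\mu)t)(V+\zeta_0\delta)\ge\tfrac12\exp((\lambda-\mu)t)E+W(s).$$
Since $V\simeq E+U$, inequality (11) gives
$$\dot{\bar V}\le(-\epsilon+\zeta\delta)\bar V+\zeta\exp(-\mu t).$$
The function $\delta$ is integrable, so Gronwall's inequality bounds $\bar V$. Hence $s$ stays in a compact subset of $\Pi$, and $v$ obeys the stated estimate. The solution is therefore global, and the torque estimate follows from (2) and (8). ∎

**Remark 1.** For scalar $\alpha$, the gains of [1] already give $P=I$ the margin $\alpha$. Indeed, at $e=0$ the mismatch vector of [1] is
$$\chi=(\alpha M_d-C(q_d,\dot q_d)-F_d)r,$$
and the bound $\|\chi\|\le\rho_2\|r\|$ used there implies (9). So, for bounded jerk, replacing $K_e(e)e$ by $K_e(s)s$ with $s=\exp(\lambda t)e$ improves the constant bound of [1] to any rate $\lambda<2\alpha/3$.

**Remark 2.** Suppose $K(0)\ge kI$ with $k>0$. If $\dot q_d\to0$, then $P=I$ has every margin below $k/m_2$. A single model free gain therefore enforces any given rate $\lambda<2k/(3m_2)$, with bounded torque, on all such trajectories with bounded jerk.

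## VI. Lower Bound Analysis

This section shows first that the factor $2/3$ is optimal, and then that bounded jerk is the right smoothness assumption.

**Theorem 2.** Let $q_d$ have bounded jerk and mean damping $\bar c$, and let $\lambda_i>0$ and $\mu\ge0$. Consider any controller (2), even one tailored to the arm and the trajectory. Suppose a set of initial states of positive measure gives global solutions with
$$e_i=O(\exp(-\lambda_it)),\qquad \tau=O(\exp(\mu t)).$$
Then
$$\frac3n\sum_{i=1}^n\lambda_i\le2\bar c+\mu. \tag{12}$$

*Proof.* Fix one such solution. By (5), $\hat\theta$ is bounded. By (1), $\|\dot v\|\le\zeta(\exp(\mu t)+\|v\|^2)$.

We first remove the quadratic term. Suppose $\nu=\|v(t_0)\|>\exp(\mu t_0/2)$. While $t\in[t_0,t_0+1]$ and $\|v(t)-v(t_0)\|\le\nu/2$, we have $\|\dot v\|\le\zeta_1\nu^2$, with $\zeta_1\ge1$ independent of $t_0$. These conditions therefore persist for a time $1/(2\zeta_1\nu)$, during which $e$ changes by at least $1/(4\zeta_1)$. Since $e\to0$, this is impossible for large $t_0$.

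Thus $\dot v=O(\exp(\mu t))$. Applying (6) with $h=\exp(-(\lambda_i+\mu)t/2)$ gives $v_i=O(\exp((\mu-\lambda_i)t/2))$.

By countable subadditivity, there is an integer $N$ such that the Borel set of initial states satisfying
$$|e_i|\le N\exp(-\lambda_it),\qquad |v_i|\le N\exp((\mu-\lambda_i)t/2),\qquad \|\hat\theta\|\le N$$
for all $t\ge0$ has positive measure. Its image at time $t$ has volume at most
$$\zeta\exp\Big(\tfrac n2\mu t-\tfrac32t\sum_i\lambda_i\Big).$$
On this set, the right side of (7) equals $-nc(t)+O(\|e\|)$, and the integral of the remainder is uniformly bounded. The same volume is therefore at least $\zeta^{-1}\exp(-n\int_0^tc)$. Letting $t\to\infty$ gives (12). ∎

Theorems 1 and 2 and Lemma 2 together give the exact limit.

**Corollary 1.** Fix an arm, the gains $K,\alpha,\Gamma$, and a trajectory with bounded jerk and mean damping $\bar c>0$. Consider all $\phi$ that enforce $|e_i|<\Delta_i\exp(-\lambda t)$ on $[0,\infty)$ from every initial state with $e(0)\in\Pi$.

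- The supremum of the rates $\lambda$ attainable with bounded torque is $2\bar c/3$.
- For each $\lambda>0$, the infimum of the exponents $\mu\ge0$ attainable in $\tau=O(\exp(\mu t))$ is $\max\{0,3\lambda-2\bar c\}$.

**Remark 3.** A frictionless rotor of inertia $m_2$ with $K=k$ has $\bar c=k/m_2$. The model free rate of Remark 2 is therefore optimal in the worst case over the plants.

For rougher trajectories, (4) shows that $\ddot q_d$ acts on the error as an input. The next lemma says that even a weak input spreads the error over a definite volume, however stiff the feedback is. We write $|\cdot|$ for the volume of a set.

**Lemma 3.** Let $f:[0,h]\times\mathbb R^{2n}\to\mathbb R^n$ be continuous, Lipschitz in $x=(e,v)$, and satisfy $\|f\|\le b$ and $|\operatorname{div}_vf|\le b$, where $h,b>0$. Let $A>0$, and let $O$ be a nonempty bounded open set. Denote by $O_t$ the set reached from $O$ at time $t$ by
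$$\dot e=v,\qquad \dot v=f(t,x)+u(t), \tag{13}$$
with piecewise continuous inputs $\|u\|\le A$. Then $|O_h|$ is at least a positive constant that depends only on $n,A,b,h$. In particular, this constant is independent of $O$ and of the Lipschitz constant of $f$.

*Proof.* For an integer $j$, let $w_0(x)=\min\{1,j\operatorname{dist}(x,O^c)\}$. Let $w(t,x)$ be the supremum of $w_0$ over the initial points of trajectories of (13) that reach $x$ at time $t$. As a supremum of uniformly Lipschitz functions with a common bounded support, $w$ is Lipschitz and compactly supported.

The function $w$ is nondecreasing along every trajectory. Differentiating along constant inputs gives, almost everywhere,
$$H:=\partial_tw+v\cdot\nabla_ew+f\cdot\nabla_vw\ge A\|\nabla_vw\|. \tag{14}$$
Put $m(t)=\exp(bt)\int w\,dx$. Integration by parts and the divergence bound give $\dot m\ge\int H\,dx\ge0$.

Fix $s<t$. Let $\Psi_a$ be the flow from time $s$ to time $t$ of $\dot e=v$, $\dot v=a(\cdot)$, where $\|a\|\le b$. This flow preserves volume. The derivative of $w$ along it is $H+(a-f)\cdot\nabla_vw$, whose absolute value is at most $\Lambda H$ by (14), with $\Lambda=1+2b/A$. Hence
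$$\int|w(t,\Psi_ax)-w(s,x)|\,dx\le\Lambda\,(m(t)-m(s)).$$
As $j\to\infty$, $w(t,\cdot)$ increases to the indicator of $O_t$. In the limit, $m(t)=\exp(bt)|O_t|$ is nondecreasing and
$$|O_s|-|\{x\in O_s:\Psi_ax\in O_t\}|\le\Lambda\,(m(t)-m(s)). \tag{15}$$

The map $\Psi_a$ differs from $\Psi_0$ by the translation
$$\Big(\int_s^t(t-\sigma)a(\sigma)\,d\sigma,\ \int_s^ta(\sigma)\,d\sigma\Big).$$
As $a$ ranges over affine functions bounded by $b$, these translations fill a set of volume $\omega(t-s)^{3n}$, where $\omega=\omega(n,b)>0$. Averaging (15) over that set and using Fubini's theorem yields
$$|O_s|\Big(1-\frac{|O_t|}{\omega(t-s)^{3n}}\Big)\le\Lambda\,(m(t)-m(s)).$$
With $\gamma=\exp(-bh)/(2\Lambda)$, it follows that
$$m(t)\le\tfrac12\omega(t-s)^{3n}\quad\Longrightarrow\quad m(t)\ge(1+\gamma)m(s). \tag{16}$$

Now set $t_0=h$ and $t_{l+1}=t_l-(2m(t_l)/\omega)^{1/(3n)}$. While these times are nonnegative, (16) gives $m(t_l)\le(1+\gamma)^{-l}m(h)$. Their steps therefore sum to at most
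$$\frac{(2m(h)/\omega)^{1/(3n)}}{1-(1+\gamma)^{-1/(3n)}}.$$
If this number were less than $h$, all the times would be positive and $0<m(0)\le m(t_l)\to0$, which is impossible. So it is at least $h$, which proves the lemma. ∎

To state the last theorem, let $\varpi:(0,1]\to(0,\infty)$ be nondecreasing and put
$$\|q_d\|_\varpi=\sup_t\big(\|q_d\|+\|\dot q_d\|+\|\ddot q_d\|\big)+\sup_{0<|t-s|\le1}\frac{\|\ddot q_d(t)-\ddot q_d(s)\|}{\varpi(|t-s|)}.$$
Let $\mathcal R_\varpi$ be the Banach space obtained by closing, in this norm, the eventually constant trajectories with bounded jerk. All its members are admissible in [1] and come to rest asymptotically. For $\varpi\equiv1$ the norm is equivalent to the $C^2$ supremum norm, and the space contains every eventually constant $C^2$ trajectory.

**Theorem 3.** Fix an arm with Properties 1–4, a controller (2), and a rate $\Delta(t)\downarrow0$. Assume one of the following:

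- (a) $\varpi\equiv1$;
- (b) $\varpi(h)/h\to\infty$ as $h\to0$, and $\int_0^\infty\Delta<\infty$.

Then the pairs of a trajectory in $\mathcal R_\varpi$ and an initial state whose solution tracks at rate $\Delta$ form a meagre set. In particular, the pairs that fail are dense.

*Proof.* **Step 1: a neighborhood with uniform bounds.** Let $\Sigma_N$ be the set of pairs whose solution is global and satisfies
$$\|e\|\le N\Delta(t),\qquad \|v\|+\|\hat\theta\|+\|\tau\|\le N.$$
Along a convergent sequence of such pairs, (2) bounds $\phi$ uniformly. On bounded time intervals the solutions then stay in a compact subset of the domain, and continuous dependence shows that $\Sigma_N$ is closed. It suffices to prove that each $\Sigma_N$ has empty interior. Density of the failing pairs then follows from Baire's theorem.

Suppose that $\mathcal U\times\mathcal O\subset\Sigma_N$, where $\mathcal O$ is a nonempty open set of initial states and $\mathcal U$ is an open ball of radius $\epsilon$. By density, we may take its center $q^0$ to have bounded jerk and to equal a constant $q_*$ for $t\ge T_0$. By (1), (2) and (6), all solutions from $\mathcal U\times\mathcal O$ satisfy
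$$\|e\|\le\zeta_1\Delta(t),\qquad \|v\|\le\zeta_1\sqrt{\Delta(t)},\qquad \|\dot v\|+\|\phi\|+\|\hat\theta\|\le\zeta_1, \tag{17}$$
with one constant $\zeta_1$.

Take a solution from $\mathcal O$ driven by $q^0$, and times $T_k\to\infty$ along which $\hat\theta$ converges to some $\vartheta$. For $t\ge T_0$ we have $Y_d\xi=0$, so adding $\sigma\xi$ to $\hat\theta$ gives another solution on $[T_0,\infty)$. For small $\sigma$ it also originates in $\mathcal O$, because flow maps are open. By Property 4,
$$\det\big(M(q_*)-M_\vartheta(q_*)-\sigma M_\xi(q_*)\big)$$
is a nonzero polynomial in $\sigma$. We can therefore choose a *base solution* from $\mathcal O$ along which $B$ tends, at the times $T_k$, to an invertible matrix $B_*$. Below $T=T_k$ is large, and the constants $\zeta$ are independent of $k$.

Fix a smooth function $\kappa:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. The *completion* of a trajectory given on $[0,t_1]$ is its extension
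$$q_d(t_1+\sigma)=q_d(t_1)+\kappa(\sigma)\big[\sigma\dot q_d(t_1)+\tfrac12\sigma^2\ddot q_d(t_1)\big],\qquad \sigma\ge0.$$
If the completion lies in $\mathcal U$, then solutions from $\mathcal O$ satisfy (17) up to time $t_1$.

**Step 2: case (a).** There is $a_0>0$, independent of $k$, with the following property. If a $C^2$ trajectory equals $q^0$ on $[0,T]$ and has $\|\ddot q_d\|\le a_0$ on $[T,t_1]$, where $t_1\le T+1$, then its completion lies in $\mathcal U$.

Let $y_T=(q_*,0,\hat\theta(T))$ be taken from the base solution. Choose an open ball $O$ of vectors $x$ such that each $(x,\hat\theta(T))$ is reached from $\mathcal O$ at time $T$ under $q^0$. On $[T,T+1]$ define
$$f(t,x)=\kappa(\|x\|)\,\kappa\big(\|\phi(t,e)\|/(2\zeta_1)\big)\,\mathcal F(t,x,y_T),$$
and extend it by zero outside the domain of $\phi$. This function is continuous and Lipschitz in $x$. Since $\phi$ does not depend on $v$, both $\|f\|$ and $|\operatorname{div}_vf|$ have a bound $b$ independent of $k$.

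Take a continuous $u$ with $u(T)=0$ and $\|u\|\le A$. Starting from $x(T)\in O$ and $y(T)=y_T$, generate the desired trajectory by
$$\ddot q_d=B^{-1}(e,y)\big[u+\mathcal F(t,x,y_T)-\mathcal F(t,x,y)\big]. \tag{18}$$
Then $\ddot q_d(T)=0$, so the resulting trajectory is $C^2$.

As long as $t\le T+h\le T+1$ and $\|\ddot q_d\|\le a_0$, the bounds (17) hold and $\|y-y_T\|\le\zeta h$. For small $h$ and large $k$, this gives $\|B^{-1}\|\le2\|B_*^{-1}\|$, and hence $\|\ddot q_d\|\le\zeta(A+h)$. Fix $A,h>0$, independently of $k$, so that this is at most $a_0/2$. By continuation, the solution exists and satisfies (17) on all of $[T,T+h]$.

For large $k$, both cutoffs in $f$ equal one along this solution. By (4) and (18), it therefore solves (13). Piecewise continuous inputs are $L^1$ limits of the inputs just used. Thus the whole reachable set of (13) at time $T+h$ lies in
$$\big\{\|e\|\le\zeta_1\Delta(T),\ \|v\|\le\zeta_1\sqrt{\Delta(T)}\big\}.$$
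The volume of this set tends to zero as $k\to\infty$, which contradicts Lemma 3.

**Step 3: case (b).** We use the following interpolation fact. If $z_j\to0$ in the $C^2$ supremum norm and the $\ddot z_j$ have a common Lipschitz constant $\zeta$, then $\|z_j\|_\varpi\to0$. Indeed, the last term of the norm is at most
$$\sup_{0<h\le1}\frac{\min\{\zeta h,\,2\sup\|\ddot z_j\|\}}{\varpi(h)},$$
and this tends to zero because $\varpi(h)/h\to\infty$.

Choose $L>0$ with $nL/2\ge1+\operatorname{tr}(M^{-1}(q)(K(e)+F_d))$ for all $q$ and all $\|e\|\le\zeta_1\Delta(0)$. Generate the desired trajectory by
$$q_d=q^0+z,\qquad \dot z=\ell(t)B_*^{-1}e,\qquad \ell(t)=L\big(1-\kappa(t-T)\big). \tag{19}$$
Let the initial value of $(z,e,v,\hat\theta)$ range over a small open neighborhood of the base initial state with $z=0$. Choose this neighborhood so that $(e,v,\hat\theta)(0)\in\mathcal O$, $\|z(0)\|<1/k$, and $\hat\theta(T)$ is within $1/k$ of its base value.

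If the completion at a time $t_1\ge T$ lies in $\mathcal U$, then (17) gives, on $[T,t_1]$,
$$\|\dot z\|\le\zeta\Delta(t),\qquad \|\ddot z\|\le\zeta\sqrt{\Delta(t)},\qquad \|z^{(3)}\|\le\zeta. \tag{20}$$
By integrability of $\Delta$ and the interpolation fact, that completion is in fact within $\epsilon/2$ of $q^0$ once $k$ is large. The same fact shows that the completion depends continuously on $t_1$ in $\mathcal R_\varpi$. It lies in $\mathcal U$ at $t_1=T$, so it never leaves $\mathcal U$. All these solutions are therefore global and stay in one bounded set.

By (5) and (20), $z$ and $\hat\theta$ change by at most $\zeta(\Delta(T)+\int_T^\infty\Delta)$ after time $T$. For large $k$, we thus have $\operatorname{tr}(BB_*^{-1})\ge n/2$ on $[T,\infty)$.

Now repeat the calculation of Lemma 1 in the variables $(z,e,v,\hat\theta)$. In (19), $\dot z$ does not depend on $z$, $\dot q_d$ does not depend on $v$, and $\partial\ddot q_d/\partial v=\ell B_*^{-1}$. Hence, for $t\ge T+1$,
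$$\frac d{dt}\ln(J\det M)=L\operatorname{tr}(BB_*^{-1})-\operatorname{tr}\big(M^{-1}(K+F_d)\big)\ge1.$$
The image of an open set thus stays in a fixed bounded set while its volume tends to infinity. This contradiction completes the proof. ∎

**Remark 4.** The smoothness threshold is exact. Suppose $K(0)\ge kI>0$ and $\Delta(t)=\exp(-\lambda t)$ with $0<\lambda<2k/(3m_2)$. For $\varpi(h)=h$, Remark 2 supplies one gain for which every pair with $e(0)\in\Pi$ tracks at rate $\Delta$. If instead $\varpi(h)/h\to\infty$, however slowly, every gain fails for a generic pair.

## VII. Conclusions

With the velocity gain and update law of [1] kept, and the link inertias adapted, no position feedback of the form (2) guarantees a vanishing error bound and bounded signals on the whole trajectory class of [1]. Bounded jerk makes exponential bounds possible, and their limiting rate is two thirds of the mean damping.

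The lower bounds do not cover controllers with additional dynamics, delays or growing velocity gains. In Theorem 3, the gain is fixed before the trajectory is chosen. We have not determined whether the endpoint $2\bar c/3$ is attained in general, or whether it can be approached on every arm without knowledge of the inertia and friction.

## References

[1] S. Gul, E. Zergeroglu, E. Tatlicioglu and M. V. Kilinc, "Desired model compensation based position constrained control of robotic manipulators," arXiv:2004.11277, 2020.

[2] N. Sadegh and R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *Int. J. Robotics Research*, vol. 9, 1990.

[3] K. P. Tee, S. S. Ge and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[4] S. Gul, E. Zergeroglu and E. Tatlicioglu, "Position constrained, adaptive control of robotic manipulators without velocity measurements," arXiv:2107.03056, 2021.

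[5] K. P. Tee, B. Ren and S. S. Ge, "Control of nonlinear systems with time-varying output constraints," *Automatica*, vol. 47, 2011.

[6] Y. Karayiannidis and Z. Doulgeri, "Model-free robot joint position regulation and tracking with prescribed performance guarantees," *Robotics and Autonomous Systems*, vol. 60, 2012.

[7] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," *Proc. IEEE Conf. Decision and Control*, 2019.

[8] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Systems*, vol. 33, 2021. See also their "Funnel control – a survey," arXiv:2310.03449.

[9] C. K. Paul and P. Jagtap, "Velocity-free funnel control of Euler-Lagrange systems: An artificial-delay approach," arXiv:2611.16707, 2026.

[10] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis and K. P. Valavanis, "On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems," arXiv:2611.35947, 2026.

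[11] H. Crauel, T. Damm and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[12] F. Dohnal and F. Verhulst, "Averaging in vibration suppression by parametric stiffness excitation," *Nonlinear Dynamics*, vol. 54, 2008.

[13] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control and Optimization*, vol. 48, 2009.

[14] D. Burago, S. Ivanov and A. Novikov, "Feeble fish in time-dependent waters and homogenization of the G-equation," *Comm. Pure and Applied Mathematics*, vol. 73, 2020.
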